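\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\1}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cp}{\mathfrak c_p}
\newcommand{\Dp}{\mathfrak D_p}
\newcommand{\hp}{\mathfrak h_p}
\newcommand{\kp}{\mathfrak k_p}

\title{\textbf{A Squared-Norm Recursion for Nonconvex SGD}\\[0.35em]
\large An Elementary Proof of the Distance-Dependent Nagaev Bounds}
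\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the moments of a stochastic gradient grow with the distance from the starting point, a confidence bound for stochastic gradient descent must control stationarity and displacement together. \citet{wu2026} obtained such bounds for smooth nonconvex objectives under conditional $p$th moments, $p>2$, using a Hilbert-space Fuk--Nagaev inequality, nested localizations, and an auxiliary recursion. We give a short proof whose only probability inequality is Markov's. After rescaling, the objective gap plus the accumulated squared gradients obeys the same recursion as the squared norm of the noise sum. One elementary exit estimate, applied at one stopping time, controls both. The resulting theorem contains Wu's main bound and its energy-refined version, under the original assumptions and stepsize conditions and with the original explicit constants.
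\end{abstract}
\noindent\textbf{Keywords:} stochastic gradient descent; distance-dependent moments; exponential supermartingale; Fuk--Nagaev inequality.

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 62L20; Secondary 60E15, 60G42, 90C26.

\section{Introduction}\label{sec:intro}
Gradient noise that grows with the iterate creates a feedback loop. The noise moves the iterate away from its starting point, and this displacement permits larger noise. For a nonconvex objective, descent in function value does not by itself break the loop.

We study the recursion and stationarity criterion
\begin{equation}\label{eq:sgd}
 x_{t+1}=x_t-\alpha(g_t+\xi_t),\qquad g_t=\nabla F(x_t),\qquad
 A_T=\frac1T\sum_{t=1}^T\norm{g_t}^2 .
\end{equation}
Here $F$ is $L$-smooth and bounded below, with initial gap $\Delta$. The errors $\xi_t$ are martingale differences whose squared conditional $L^2$ and $L^p$ norms are bounded by affine functions of $\norm{x_t-x_1}^2$, with intercepts $\sigma^2$ and $\nu_p^2$. The main theorem of \citet[Theorem~6.1]{wu2026} states that, under an explicit stepsize condition,
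\[
 A_T\le\frac{6\Delta}{\alpha T}
 +18\Dp L\alpha\bigl\{\sigma^2\log(6/\delta)+\nu_p^2T^{2/p-1}\delta^{-2/p}\bigr\}
\]
with probability at least $1-\delta$, where $\Dp$ is an explicit function of $p$. It bounds the largest displacement and the largest objective gap on the same event. For $L\alpha T\ge1$, Theorem~6.2 of that paper reduces the order of the variance term to $L\alpha\sigma^2+\sigma^2\log(6/\delta)/T$. Our purpose is a simpler proof of both theorems.

\subsection{Results and mechanism}
Define the energy and the noise sum by
\begin{equation}\label{eq:YS}
 Y_t=F(x_t)-F_*+\frac\alpha2\sum_{j<t}\norm{g_j}^2,\qquad
 S_t=\sum_{j<t}\xi_j,\qquad 1\le t\le T+1,
\end{equation}
where $F_*$ is the lower bound on $F$. The proof rests on the fact that both $X_t=2Y_t/(L\alpha^2)$ and $X_t=\norm{S_t}^2$ satisfy
\begin{equation}\label{eq:recursion}
 X_{t+1}\le X_t+2\ip{v_t}{\xi_t}+\norm{\xi_t}^2,\qquad \norm{v_t}^2\le X_t,
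\end{equation}
for suitable predictable vectors $v_t$. We call \eqref{eq:recursion} a \emph{squared-norm recursion}.

We keep its linear and quadratic noise terms together. They complete a square, so $\sqrt{X_{t+1}}\le\sqrt{X_t}+\norm{\xi_t}$. Once $X$ is capped at a level $H$, its increments are therefore at most $2\sqrt H\norm{\xi_t}$, which is \emph{linear} in the noise. This bound handles the large increments through the $p$th moment. For the small increments, the term $\norm{\xi_t}^2$ costs only a multiple of its conditional mean. No deviation inequality for $\sum_t\norm{\xi_t}^2$ is needed.

Lemma~\ref{lem:exit} turns these observations into an exit estimate. Applying it to the two processes at their joint exit time proves Theorem~\ref{thm:main}. That theorem has a parameter $m$, and the choices $m=1$ and $m=L\alpha T$ give Wu's two bounds.

\subsection{Relation to existing work}
\paragraph{The original proof.}
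The only earlier proof known to us is that of \citet{wu2026}. For Theorem~6.1 it applies the inequality of \citet{mollenhauer2025} three times: to the noise sum, to a lift of the noise into $(\R^d)^T$, and to a martingale transform stopped at an objective level. It then stops a second time at a radius, runs an auxiliary recursion driven by the stopped errors, and identifies that recursion with SGD. Theorem~6.2 requires in addition a centered noise-energy lemma, proved separately for $p\le4$ and $p>4$, and a second version of the localization. We use none of these results and construct no auxiliary recursion. We do take three ideas from that paper: the energy $Y_t$ and its use in bounding a sum of squared coefficients, the splitting of the displacement into gradient and noise sums, and the choice of a self-consistent radius.

\paragraph{Distance growth and self-bounding recursions.}
The growth condition goes back to \citet{blum1954} and \citet{gladyshev1965}; see \citet{alacaoglu2025} for its history. Martingale terms whose variance is controlled by the process under study are familiar in the analysis of SGD. They appear in the generalized Freedman inequality of \citet{harvey2019}, its sub-Weibull extension by \citet{madden2024}, and the exponential-moment method of \citet{liu2023}. Recursions close to \eqref{eq:recursion} are treated by \citet[Lemma~1]{feng2025} and \citet{pham2025} for sub-Gaussian or bounded noise. Lemma~\ref{lem:exit} is a finite-moment estimate of this kind.

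\paragraph{Fuk--Nagaev inequalities.}
Discarding large shocks and bounding an exponential moment of what remains is the method of \citet{fuk1971}. Our truncation level is the one used in the martingale inequality of \citet{rio2017}, which \citet{mollenhauer2025} extend to smooth Banach spaces by means of \citet{pinelis1994}. For norms of independent sums, \citet{einmahl2008} separate the total variance from a smaller directional variance, as our lemma also does. Our contribution is to run the truncation method directly on the capped energy, where it reduces to one pointwise inequality.

\paragraph{Organization.}
Section~\ref{sec:setup} gives the assumptions and the pathwise inequalities. Section~\ref{sec:second} records Wu's expectation theorem, which is not used afterwards. Section~\ref{sec:exit} proves the exit estimate, and Section~\ref{sec:main} proves the Nagaev bounds. Section~\ref{sec:discussion} comments on scope.

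\section{Setup and pathwise inequalities}\label{sec:setup}
Fix a filtration $(\F_t)_{t=0}^T$, and let $\E_{t-1}$ denote conditional expectation given $\F_{t-1}$. A sequence is \emph{predictable} if its $t$th term is $\F_{t-1}$-measurable. The following are the assumptions of \citet{wu2026}.

\begin{assumption}[Objective and iterates]\label{ass:objective}
The objective $F:\R^d\to\R$ has an $L$-Lipschitz gradient, $L>0$, and satisfies $F\ge F_*>-\infty$. The iterates follow \eqref{eq:sgd} with deterministic $x_1$ and $\alpha>0$. Each $\xi_t$ is $\F_t$-measurable, with $\E_{t-1}\xi_t=0$.
\end{assumption}

\begin{assumption}[Conditional moment growth]\label{ass:moments}
For some $p>2$ and constants $\sigma^2,\nu_p^2,b_2,b_p\ge0$, almost surely for $1\le t\le T$,
\[
 \E_{t-1}\norm{\xi_t}^2\le\sigma^2+b_2\norm{x_t-x_1}^2,\qquad
 (\E_{t-1}\norm{\xi_t}^p)^{2/p}\le\nu_p^2+b_p\norm{x_t-x_1}^2 .
\]
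\end{assumption}

Throughout, $\delta\in(0,1)$ and
\[
 \Delta=F(x_1)-F_*,\qquad \ell=\log(6/\delta),\qquad
 \rho=T^{2/p-1}\delta^{-2/p},\qquad h_T=\alpha^2T(1+L\alpha T).
\]
The sequences in \eqref{eq:YS} are predictable, and
\begin{equation}\label{eq:Y-controls}
 Y_1=\Delta,\qquad F(x_t)-F_*\le Y_t,\qquad A_T\le\frac{2Y_{T+1}}{\alpha T}.
\end{equation}

\begin{lemma}[The energy obeys a squared-norm recursion]\label{lem:path}
Let Assumption~\ref{ass:objective} hold with $\alpha\le L^{-1}$, and put
\[
 V_t=\frac{2Y_t}{L\alpha^2},\qquad w_t=-\frac{1-L\alpha}{L\alpha}\,g_t .
\]
Then, on every path,
\begin{gather}
 V_{t+1}\le V_t+2\ip{w_t}{\xi_t}+\norm{\xi_t}^2,\label{eq:descent}\\
 \norm{w_t}^2+L\alpha\sum_{j<t}\norm{w_j}^2\le V_t,\label{eq:coefficients}\\
 \norm{x_t-x_1}^2\le4\alpha TY_t+2\alpha^2\norm{S_t}^2.\label{eq:distance}
\end{gather}
\end{lemma}
\begin{proof}
Smoothness gives $F(y)\le F(x_t)+\ip{g_t}{y-x_t}+\frac L2\norm{y-x_t}^2$. At $y=x_{t+1}$ this reads
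\[
 F(x_{t+1})+\alpha\Bigl(1-\frac{L\alpha}2\Bigr)\norm{g_t}^2
 \le F(x_t)-\alpha(1-L\alpha)\ip{g_t}{\xi_t}+\frac{L\alpha^2}2\norm{\xi_t}^2,
\]
which implies \eqref{eq:descent} because $L\alpha\le1$. At $y=x_t-g_t/L$ it gives $\norm{g_t}^2\le2L\{F(x_t)-F_*\}$. Hence $(L\alpha)^2V_t\ge\norm{g_t}^2+L\alpha\sum_{j<t}\norm{g_j}^2$, and \eqref{eq:coefficients} follows from $L\alpha\norm{w_j}\le\norm{g_j}$. Finally, $x_t-x_1=-\alpha\sum_{j<t}g_j-\alpha S_t$, and the first term has squared norm at most $2\alpha TY_t$ by Cauchy--Schwarz. This proves \eqref{eq:distance}.
\end{proof}

\section{The second-moment bound}\label{sec:second}
Taking expectations in Lemma~\ref{lem:path} shows the feedback in its simplest form. The argument in this section is Wu's, condensed by the present notation.

\begin{theorem}[Expected stationarity and displacement; Wu's Theorem~3.1]\label{thm:second}
Let Assumption~\ref{ass:objective} hold with square-integrable errors satisfying $\E\norm{\xi_t}^2\le\sigma^2+b_2\E\norm{x_t-x_1}^2$. If $\alpha\le L^{-1}$ and $b_2h_T\le1/4$, then
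\begin{gather*}
 \E A_T\le\frac{4\Delta}{\alpha T}+2L\alpha\sigma^2,\qquad
 \max_{t\le T+1}\E\norm{x_t-x_1}^2\le8\alpha T\Delta+4h_T\sigma^2,\\
 \E\max_{t\le T+1}\norm{x_t-x_1}^2\le20\alpha T\Delta+10h_T\sigma^2 .
\end{gather*}
\end{theorem}
\begin{proof}
By induction, $x_t$ and $g_t$ are square-integrable. Put $q=T^{-1}\sum_{t\le T}\E\norm{\xi_t}^2$. Then $\E\norm{S_t}^2\le Tq$, and \eqref{eq:descent} gives $\E Y_t\le\Delta+L\alpha^2Tq/2$. By \eqref{eq:Y-controls} and \eqref{eq:distance},
\[
 \E A_T\le\frac{2\Delta}{\alpha T}+L\alpha q,\qquad
 \E\norm{x_t-x_1}^2\le4\alpha T\Delta+2h_Tq .
\]
Also $\norm{x_t-x_1}\le\alpha T\sqrt{A_T}+\alpha\norm{S_t}$. Using $(a+b)^2\le5a^2+\frac54b^2$ and Doob's inequality $\E\max_t\norm{S_t}^2\le4\E\norm{S_{T+1}}^2$, we get $\E\max_t\norm{x_t-x_1}^2\le10\alpha T\Delta+5h_Tq$. The growth condition gives $q\le\sigma^2+(4\alpha T\Delta+2h_Tq)/(4h_T)$, that is, $q\le2\sigma^2+2\alpha T\Delta/h_T$. Insert this in the three bounds, using $h_T\ge L\alpha^3T^2$ for the first.
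\end{proof}

\section{An exit estimate for squared-norm recursions}\label{sec:exit}
The next lemma is the only concentration estimate we need.

\begin{lemma}[Exit estimate]\label{lem:exit}
Let $\xi_t$ be martingale differences in $\R^d$. Let $X_t\ge0$ and $v_t\in\R^d$ be predictable and satisfy \eqref{eq:recursion}, with $X_1$ deterministic. Let $\tau\in\{1,\ldots,T+1\}$ be a random time with $\{t<\tau\}\in\F_{t-1}$. Suppose that, for $p>2$ and constants $s,n,N,H\ge0$, almost surely
\[
 X_t\le H,\quad \E_{t-1}\norm{\xi_t}^2\le s^2,\quad \E_{t-1}\norm{\xi_t}^p\le n^p
 \quad\text{on }\{t<\tau\},\qquad \sum_{t<\tau}\norm{v_t}^2\le NH .
\]
Define
\[
 u=n(6T/\delta)^{1/p},\qquad J^2=(64T+36N\ell)s^2+(3+p/2)^2u^2 .
\]
If $H\ge2X_1+J^2$, then $\Prob(X_\tau>H)\le\delta/2$.
\end{lemma}
\begin{proof}
If $n=0$, the errors vanish before $\tau$ and $X_\tau\le X_1\le H$. Otherwise put
\[
 \lambda=\frac{3\ell}{2J\sqrt H},\qquad \beta=\frac{\ell u}J,
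\]
and, on $\{t<\tau\}$,
\[
 z_t=\norm{\xi_t},\qquad a_t=2\lambda\ip{v_t}{\xi_t},\qquad
 y_t=\lambda\bigl(\min\{X_{t+1},H\}-X_t\bigr).
\]

\emph{Step 1: a pointwise inequality.}
The recursion gives two bounds:
\begin{equation}\label{eq:two-bounds}
 y_t\le a_t+\lambda z_t^2,\qquad y_t\le2\lambda\sqrt H\,z_t=3\beta z_t/u .
\end{equation}
For the second, write $y_t/\lambda$ as a difference of squares of two numbers in $[0,\sqrt H]$ and use $\sqrt{X_{t+1}}\le\sqrt{X_t}+z_t$. We claim that
\begin{equation}\label{eq:pointwise}
 e^{y_t}\1_{\{z_t\le u\}}\le(1+a_t+2a_t^2)+21\lambda z_t^2+e^{3\beta}(\beta z_t/u)^p .
\end{equation}
Since $(e^a-1-a)/a^2$ is increasing and $e^3<21$, we have $e^{\min\{a,3\}}\le1+a+2a^2$ for all real $a$. In particular, the three terms on the right of \eqref{eq:pointwise} are nonnegative. If $y_t\le3$, the inequality $1\le e^{-x}+x$ and the first bound in \eqref{eq:two-bounds} give
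\[
 e^{y_t}\le e^{y_t-\lambda z_t^2}+\lambda z_t^2e^{y_t}\le e^{\min\{a_t,3\}}+21\lambda z_t^2,
\]
so the first two terms suffice. If $y_t>3$ and $z_t\le u$, the second bound gives $\beta z_t/u>1$ and $y_t\le3\beta$, so the third term suffices.

\emph{Step 2: conditional means.}
We have $\E_{t-1}a_t=0$ and $(n/u)^p=e^{-\ell}/T$. On $\{t<\tau\}$, the left side of \eqref{eq:pointwise} therefore has conditional mean at most $1+\gamma_t\le e^{\gamma_t}$, where
\[
 \gamma_t=8\lambda^2s^2\norm{v_t}^2+21\lambda s^2+\beta^pe^{3\beta-\ell}/T
\]
is predictable. Using $\sqrt H\ge J$, $\beta\le(2/e)e^{\beta/2}$, and $(3+p/2)\beta\le\ell$, we obtain
\begin{equation}\label{eq:budget}
 \sum_{t<\tau}\gamma_t
 \le\frac\ell2\cdot\frac{(36N\ell+63T)s^2}{J^2}+(2/e)^pe^{(3+p/2)\beta-\ell}
 \le\frac\ell2+\frac4{e^2}\le\frac\ell2+\log2 .
\end{equation}

\emph{Step 3: Markov's inequality.}
By Step~2 and successive conditioning, the product
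\[
 Z=\prod_{t<\tau}e^{y_t-\gamma_t}\1_{\{z_t\le u\}}
\]
satisfies $\E Z\le1$. Note that $H-X_1\ge(H+J^2)/2\ge J\sqrt H$. On $\{X_\tau>H\}$ the increments telescope to $\sum_{t<\tau}y_t=\lambda(H-X_1)\ge3\ell/2$. If also $z_t\le u$ for all $t<\tau$, then $Z\ge e^\ell/2$ by \eqref{eq:budget}. Hence
\[
 \Prob(X_\tau>H)\le\Prob(Z\ge e^\ell/2)+\sum_{t=1}^T\Prob(t<\tau,\ z_t>u)
 \le2e^{-\ell}+T(n/u)^p=\frac\delta2 .\qedhere
\]
\end{proof}

\section{Nagaev bounds from a single stopping time}\label{sec:main}
We first prove one bound with a free parameter and then specialize it.

\begin{theorem}[Unified distance-dependent Nagaev bound]\label{thm:main}
Let Assumptions~\ref{ass:objective} and~\ref{ass:moments} hold. Fix $1\le m\le\max\{1,L\alpha T\}$, and put
\begin{gather*}
 h=\alpha^2T(m+L\alpha T),\qquad \kappa_p=(3+p/2)^26^{2/p},\\
 B_0=(64+36\ell/m)\sigma^2+\kappa_p\nu_p^2\rho,\qquad
 B_1=(64+36\ell/m)b_2+\kappa_pb_p\rho .
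\end{gather*}
If $\alpha\le L^{-1}$ and $hB_1\le1/6$, then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
 \boxed{\ \max_{t\le T+1}Y_t\le3\Delta+\tfrac34L\alpha^2TB_0,\qquad
 \max_{t\le T+1}\norm{x_t-x_1}^2\le R^2:=12\alpha T\Delta+3hB_0 .\ }
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Put $B=B_0+B_1R^2$ and consider the two inequalities
\begin{equation}\label{eq:good}
 V_t\le H_1:=2V_1+TB,\qquad \norm{S_t}^2\le H_2:=mTB .
\end{equation}

\emph{Step 1: \eqref{eq:good} implies both conclusions at time $t$.}
Since $L\alpha^3T^2\le h$ and $hB_1\le1/6$,
\[
 Y_t\le2\Delta+\tfrac12L\alpha^2TB
 \le(2+6hB_1)\Delta+\tfrac12(1+3hB_1)L\alpha^2TB_0
 \le3\Delta+\tfrac34L\alpha^2TB_0 .
\]
Inserting the first of these bounds in \eqref{eq:distance} gives
\[
 \norm{x_t-x_1}^2\le8\alpha T\Delta+2hB=\tfrac23R^2+2hB_1R^2\le R^2 .
\]

\emph{Step 2: \eqref{eq:good} holds throughout the run.}
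Let $\tau$ be the first $t\le T+1$ at which \eqref{eq:good} fails, with $\tau=T+1$ if it never fails. Then $\{t<\tau\}\in\F_{t-1}$. By Step~1 and Assumption~\ref{ass:moments}, the moment conditions of Lemma~\ref{lem:exit} hold with
\[
 s^2=\sigma^2+b_2R^2,\qquad n^2=\nu_p^2+b_pR^2,
\]
and in that lemma $(3+p/2)^2u^2=\kappa_pTn^2\rho$.

First take $(X_t,v_t)=(V_t,w_t)$, which satisfies \eqref{eq:recursion} by Lemma~\ref{lem:path}. The sum $\sum_{t<\tau}\norm{w_t}^2$ is at most $TH_1$. By \eqref{eq:coefficients} at time $\tau-1$ and $L\alpha\le1$, it is also at most $H_1/(L\alpha)$. Thus $N=T/m$ is admissible, and it gives $J^2=TB$. The lemma yields $\Prob(V_\tau>H_1)\le\delta/2$.

Next take $(X_t,v_t)=(\norm{S_t}^2,S_t)$, which satisfies \eqref{eq:recursion} with equality and has $X_1=0$. Here $N=T$ is admissible, and it gives $J^2\le mTB$. The lemma yields $\Prob(\norm{S_\tau}^2>H_2)\le\delta/2$.

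With probability at least $1-\delta$, therefore, \eqref{eq:good} holds at time $\tau$. On this event it holds for every $t\le T+1$, and Step~1 gives \eqref{eq:main}.
\end{proof}

\subsection{The baseline and refined bounds with their original constants}
It remains to compare numerical constants. Those of \citet{wu2026} are
\[
 \cp=1+\frac1{2p}+\min\Bigl\{\frac1p,\frac15\Bigr\}+\frac p3\1_{\{p>3\}},\qquad
 \Dp=2+\cp^26^{2/p},
\]
together with $\hp=\max\{32,\ 2\cdot3^{2/p}\mathfrak e_p+8\cp^212^{2/p}\}$ and $\kp=4\hp+2\Dp$. Here $\mathfrak e_p$ is a positive constant whose value we do not need. We claim that
\begin{equation}\label{eq:K}
 K:=\max\{72,\kappa_p\}\le\min\{12\Dp,\hp\}.
\end{equation}
Write $c=\cp^26^{2/p}$, so that $\Dp\ge c$ and $\hp\ge8\cdot2^{2/p}c$. For $p\le3$, we have $\cp\ge41/30$ and $6^{2/p}>3.3$. Thus $c>6$ and $(3+p/2)^2\le81/4<12\cp^2$, which gives $K\le12c\le8\cdot2^{2/p}c$. For $p>3$, we have $3+p/2\le\frac94\cp$. Since $6^{1/p}\ge1+3/(2p)$, we also have $\sqrt c\ge(1+p/3)\{1+3/(2p)\}\ge3$. Hence $K\le8c$, and \eqref{eq:K} holds in both cases.

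\begin{corollary}[Baseline bound; Wu's Theorem~6.1]\label{cor:baseline}
Let Assumptions~\ref{ass:objective} and~\ref{ass:moments} hold, and put $W_0=\sigma^2\ell+\nu_p^2\rho$ and $W_1=b_2\ell+b_p\rho$. If $\alpha\le L^{-1}$ and $h_TW_1\le(96\Dp)^{-1}$, then, with probability at least $1-\delta$, simultaneously
\begin{gather*}
 A_T\le\frac{6\Delta}{\alpha T}+18\Dp L\alpha W_0,\qquad
 \max_{t\le T+1}\{F(x_t)-F_*\}\le5\Delta+9\Dp L\alpha^2TW_0,\\
 \max_{t\le T+1}\norm{x_t-x_1}^2\le16\alpha T\Delta+48\Dp h_TW_0 .
\end{gather*}
\end{corollary}
\begin{proof}
Take $m=1$, so that $h=h_T$. As $\ell>\log6>16/9$, we have $64+36\ell\le72\ell$. Hence $B_i\le KW_i\le12\Dp W_i$ for $i=0,1$, and $hB_1\le1/8$. Theorem~\ref{thm:main} gives $\max_tY_t\le3\Delta+9\Dp L\alpha^2TW_0$, with $R^2\le12\alpha T\Delta+36\Dp h_TW_0$. Now use \eqref{eq:Y-controls}.
\end{proof}

\begin{corollary}[Refined bound; Wu's Theorem~6.2]\label{cor:refined}
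Let Assumptions~\ref{ass:objective} and~\ref{ass:moments} hold, and put
\[
 \Phi_0=\frac\Delta{\alpha T}+L\alpha(\sigma^2+\nu_p^2\rho)+\frac{\sigma^2\ell}T,\qquad
 \Xi_T=\alpha^2Tb_2\ell+L\alpha^3T^2(b_2+b_p\rho).
\]
If $\alpha\le L^{-1}$, $L\alpha T\ge1$, and $\Xi_T\le(4\kp)^{-1}$, then, with probability at least $1-\delta$, simultaneously
\begin{gather*}
 A_T\le3\hp\Phi_0,\qquad
 \max_{t\le T+1}\{F(x_t)-F_*\}\le\tfrac32\hp\alpha T\Phi_0,\\
 \max_{t\le T+1}\norm{x_t-x_1}^2\le2\kp\alpha^2T^2\Phi_0 .
\end{gather*}
\end{corollary}
\begin{proof}
Take $m=L\alpha T$, so that $h=2L\alpha^3T^2$. Since $K\le\hp\le\kp/4$, we have $hB_1\le2K\Xi_T\le1/8$. Moreover, $K\Delta+L\alpha^2TB_0\le K\alpha T\Phi_0$. Theorem~\ref{thm:main} gives $\max_tY_t\le\frac34K\alpha T\Phi_0$, with $R^2\le6K\alpha^2T^2\Phi_0$. Again use \eqref{eq:Y-controls}.
\end{proof}

\section{Discussion and scope}\label{sec:discussion}
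The baseline and refined bounds differ only in the number $N$ supplied to the exit estimate for the energy. Bounding each coefficient separately gives $N=T$, while bounding their sum through \eqref{eq:coefficients} gives $N=1/(L\alpha)$. In Lemma~\ref{lem:exit} the logarithm multiplies only $N$, which explains why it leaves the leading variance term in the refined bound.

\paragraph{Scope.}
The rates, the form of the stepsize conditions, and the statements of Theorem~\ref{thm:second} and Corollaries~\ref{cor:baseline} and~\ref{cor:refined} are due to \citet{wu2026}. What is new is the proof of the two corollaries and their common form, Theorem~\ref{thm:main}. Some constants come out slightly smaller, but we have not optimized them. We do not revisit the decreasing-stepsize, objective-gap, or lower-bound results of that paper.

\end{document}
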